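\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{The Renewal Model for a Cascade of LRU Caches\\ Can Fail at Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The characteristic-time approximation is the usual tool for predicting the hit probability of an LRU cache. Bianchi, Blefari Melazzi, Caponi and Detti extended it to cascades with renewal traffic, by treating each miss stream as the renewal input of the next cache. We ask for how many levels this model stays close to the real LRU cascade.

First, we construct cascades of $O(\log C)$ caches, of size $\Theta(C)$, whose overall hit probability is above $1-\eps$ although the model puts it below $\eps$. The traffic is nearly periodic and the sizes are tuned to it. Second, we associate a gain function with the inter-request distribution. Whenever the gain exceeds one on an interval, suitable sizes and twelve additional items produce a constant error at depth $O(\log C)$. Third, we show that logarithmic depth is necessary. Moreover, if the gain stays below one, as for Poisson and hyper-exponential traffic, the error after $k$ levels is only $O(\sqrt{\log(kC)/C})$, for any popularity law. The results assume a bounded density and a bounded gain. The upper bounds also assume a common shape for the inter-request distributions, cache sizes within a constant factor of each other, and a predicted miss probability bounded away from zero.
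\end{abstract}

\section{Introduction}

In a cascade of caches, a request travels from one cache to the next until it finds the item it asks for, and a copy is left in every cache that missed. Under the Least Recently Used (LRU) policy, the time for which a cache retains an idle item is random and depends on the requests for all other items. The approximation of Fagin \cite{Fag77} and Che et al. \cite{Che02} replaces this time with a constant, the \emph{characteristic time}.

Bianchi et al. \cite{Bia13} observed that, under this approximation, a cache turns a renewal stream into another renewal stream with an explicit distribution. The step can therefore be repeated at the next cache. They found an excellent fit with simulations of two caches, and proposed the method for cascades with any renewal input.

We are interested in how far the step can be repeated. The retention time of a cache of size $C$ has relative fluctuations of order $C^{-1/2}$. When it is slightly longer than predicted, the miss stream is slightly thinner, so the next cache also retains items for longer. The accuracy of the model depends on whether this effect grows or fades along the cascade. We show that this is governed by the \emph{gain}
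\begin{equation}
K(t)=t\sum_{n\ge1}\frac{f^{*n}(t)}{n},
\label{eq:gain}
\end{equation}
where $f$ is the inter-request density and $f^{*n}$ is its $n$-fold convolution.

For bounded $f$ and $K$, our contributions are the following: i) we give a cascade of logarithmic depth in which almost every request is predicted to miss, while almost every request hits (Theorem~\ref{th:example}); ii) we obtain a constant error at logarithmic depth for \emph{every} distribution whose gain exceeds one on an interval, using tuned cache sizes and twelve additional items (Theorem~\ref{th:unstable}); iii) we prove that such errors cannot appear before logarithmic depth, and not before exponential depth if the gain stays below one (Theorem~\ref{th:upper}). The last result is for items sharing one distribution up to scale, comparable cache sizes, and a predicted miss probability bounded below.

The failures are absolute errors in the hit probability of the whole cascade, and they persist as the caches grow. They occur in a line, where no streams are merged and the characteristic time is the only approximation made.

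\section{Related Work}

For one cache, the approximation was justified under independent references in \cite{Fag77,Fri12}. The closest result to ours is by Jiang, Nain and Towsley \cite{Jia18}. They prove a per-item error $O(\sqrt{\log C/C})$ for a single cache with independent stationary ergodic streams, under regularity conditions. Their traffic is more general than ours. For renewal traffic with gain below one, Theorem~\ref{th:upper} keeps their rate through any number of levels polynomial in $C$.

For several caches, \cite{Bia13,Mar14,Leo14} compute hit probabilities after adopting the approximation. Networks of caches driven by prescribed timers are analyzed in \cite{Fof12,Ber14}; there the timers do not react to the traffic, so the effect studied here is absent. We know of no earlier work showing that the error can grow with the depth of a line, or bounding it uniformly over a growing number of levels.

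Several of our tools are borrowed. The logarithmic transform in Lemma~\ref{le:harm} is the one used by Faggionato et al. \cite{Fag12} to linearize a related coalescence process. The condition $K\le1$ amounts to infinite divisibility of the stationary waiting time, a property studied by van Harn and Steutel \cite{Har95}. Lemma~\ref{le:forget} is a quantitative form of the known insensitivity of feed-forward cache networks to their initial state \cite{Ros13}. We also use Le Cam's two-point method \cite{LeC73}, a coupling for decreasing hazard rates in the manner of Brown \cite{Bro80}, and a count of decreasing chains familiar from random greedy algorithms \cite{Ngu08}.

\section{Model}

We first define the real cascade and its model, and introduce the gain. We then give the two lower bounds on the error, and finally the upper bounds.

\subsection{Assumptions and Notation}

There are finitely many items of unit size. Their requests form independent stationary renewal processes. For item $x$, the time between two requests, called a \emph{gap}, has distribution $F_x$, density $f_x$ and mean $1/\lambda_x$. We fix a distribution $F$ with density $f$ and mean one. \emph{Ordinary} items have $F_x(t)=F(\lambda_xt)$. Where stated, we allow a bounded number of \emph{extra} items with other densities. Statements about densities and gains hold up to null sets.

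\emph{The real cascade} consists of $k$ LRU caches of integer sizes $C_1,\dots,C_k$, initially empty. Let $D_j(v,t)$ be the number of distinct items requested at cache $j$ during $[v-t,v)$. Suppose that a request reaches cache $j$ at time $v$, and that the same item last reached it at time $v-y$. By the LRU rule,
\begin{equation}
\text{the request is a hit}\iff D_j(v,y)\le C_j .
\label{eq:lru}
\end{equation}
Let $H_x$ be the long-run probability that a request for $x$ hits in one of the $k$ caches. Let $H$ be the average of $H_x$ over the ordinary items, with weights $\lambda_x$.

\emph{The model} of \cite{Bia13}, applied level by level, starts from $F_{x,1}=F_x$ and $r_{x,1}=\lambda_x$. The characteristic time $t_j$ solves $M_j(t_j)=C_j$, where
\begin{equation}
M_j(t)=\sum_x r_{x,j}\int_0^t\bigl(1-F_{x,j}(z)\bigr)\,\mathrm dz .
\label{eq:M}
\end{equation}
With $g_{x,j}=f_{x,j}\mathbf 1_{(0,t_j]}$, the miss stream has rate and gap density
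\begin{equation}
r_{x,j+1}=r_{x,j}\bigl(1-F_{x,j}(t_j)\bigr),\qquad
f_{x,j+1}=(f_{x,j}-g_{x,j})*\sum_{n\ge0}g_{x,j}^{*n}.
\label{eq:rec}
\end{equation}
The predictions are $\hat H_x=1-r_{x,k+1}/\lambda_x$ and the corresponding average $\hat H$. An item whose rate falls to zero is dropped. If all remaining items fit in a cache then $\hat H=1$, a case that our theorems exclude.

We write $R_j=\sum_xr_{x,j}$ and $\tau_j=\max_{i\le j}t_i$, with $\tau_0=0$. The model can also be described on sample paths. Let $P_1$ be the set of request times of an item, and let $P_{j+1}$ consist of the points of $P_j$ whose preceding gap in $P_j$ exceeds $t_j$. Then $P_j$ is a stationary renewal process with gap distribution $F_{x,j}$. All gaps of $P_{j+1}$ exceed $\tau_j$, so using $\tau_j$ in place of $t_j$ gives the same sets. The concave function $M_j(t)$ is the expected number of items whose set $P_j$ meets a given interval of length $t$.

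Two elementary facts are proved in the Appendix. The first also shows that $H_x$ is well defined.

\begin{lemma}\label{le:forget}
Fix a set of items, and let $m(W)$ be the expected number of their requests that miss all $k$ caches during the first $W$ time units. Then $m(W)/W$ converges as $W\to\infty$, and differs from its limit by at most $k\max_jC_j/W$.
\end{lemma}

\begin{lemma}\label{le:conc}
Consider independent stationary point processes with total rate $O(C)$, where $C\ge2$. Let $Y(I)$ be the number of them that meet the interval $I$. Fix a window of length $W\ge1$ and put $\ell=\ln(WC)$. With probability at least $1-(WC)^{-3}$, all intervals $I$ in the window satisfy
$|Y(I)-E[Y(I)]|=O\bigl(\sqrt{\ell\,E[Y(I)]}+\ell\bigr)$.
\end{lemma}

\subsection{The gain of an inter-request distribution}

Let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure. By symmetry among $n$ summands, $tf^{*n}(t)/n$ is the convolution of $tf(t)$ with $f^{*(n-1)}$. Hence the gain \eqref{eq:gain} satisfies
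\begin{equation}
K(t)=\int_{[0,t]}(t-z)f(t-z)\,U(\mathrm dz).
\label{eq:KU}
\end{equation}
We call $F$ \emph{regular} if $f$ is bounded and $K^*=\sup K$ is finite. The measure $U$ gives bounded mass to unit intervals, so $K^*$ is finite whenever $tf(t)$ lies below a bounded, nonincreasing, integrable function. A regular $F$ is
\begin{itemize}
\item \emph{stable} if $\sup_{t\le a}K(t)<1$ for every finite $a$;
\item \emph{unstable} if $\inf_{t\in J}K(t)>1$ for some interval $J$ of positive length.
\end{itemize}

The gain controls the model at all levels at once. Put $u_{x,j}=\sum_{n\ge1}f_{x,j}^{*n}/n$ and $u_x=u_{x,1}$.

\begin{lemma}\label{le:harm}
We have $u_{x,j+1}=u_{x,j}-\sum_{n\ge1}g_{x,j}^{*n}/n$. In particular, for every ordinary item and every level $j$,
\begin{equation}
f_{x,j}(t)\le u_x(t)=K(\lambda_xt)/t .
\label{eq:dom}
\end{equation}
\end{lemma}
\begin{IEEEproof}
In Laplace transforms, \eqref{eq:rec} reads $1-\tilde f_{x,j+1}=(1-\tilde f_{x,j})/(1-\tilde g_{x,j})$. Take logarithms and expand them in series. Then $f_{x,j}\le u_{x,j}\le u_{x,1}$.
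\end{IEEEproof}

The following informal picture explains the name. A cache with few hits has characteristic time close to $C/R$, where $R$ is its input rate. If the previous cache retains items for $t+\delta$ rather than $t$, then $R$ drops by a fraction of up to $K(t)\delta/t$. The next retention time thus grows by up to $K(t)\delta$.

\subsection{A cascade that reverses the prediction}

\begin{theorem}\label{th:example}
For every $\eps>0$ there is a regular $F$, with piecewise constant density, such that the following holds for infinitely many $C$. There is a cascade of $k\le\eps\ln C$ caches, fed by $N\le2C$ equally popular ordinary items, with
\[
\hat H\le\eps\qquad\text{and}\qquad H\ge1-\eps .
\]
The first $k-1$ caches have size $C$, and the last has size between $C$ and $2C$.
\end{theorem}

The model predicts no hits in the first $k-1$ caches. In reality they amplify a fluctuation until they absorb a small but fixed share of the traffic, and this lets the last cache absorb nearly all the rest.

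\begin{IEEEproof}
Take a small rational $p\le1/6$, then a large integer $\beta$, and put $\omega=p^2/(6\beta)$. In a convenient time unit, a gap is uniform on $[1,1+\omega]$ with probability $p$, and uniform on $[2,2+\omega]$ otherwise. Its mean is $\mu=2-p+\omega/2$. We let $C\to\infty$ through values for which $N=\mu C$ is an integer. The total request rate is then $C$. Define
\[
\delta_1=\sqrt{p/C},\qquad \delta_{j+1}=\min(\beta\delta_j,\omega),
\]
and let $n$ be the first index with $\delta_n=\omega$. We use $n$ caches of size $C$, followed by one of size $C'=\lfloor(2-p)C\rfloor$. Thus $k=n+1=\ln C/(2\ln\beta)+O(1)$.

\emph{The prediction.} Since $M_1(1)=C$, the model gives $t_j=1$ and no hits for all $j\le n$. Since $M_k(2)=(2-p+p\omega/2)C>C'$, it gives $t_k<2$. Hence $\hat H\le p$.

\emph{Typical counts.} Call a request \emph{short} or \emph{long} according to the gap preceding it. Call it \emph{isolated} if it is short and the previous request for the item is long. Shift time so that the caches were started before $-10n$. Apply Lemma~\ref{le:conc} in $[-10n,10n]$ to all requests, to the long ones, to those that are not isolated, and, for each $j\le n$, to the isolated ones with gap at most $1+\delta_j$. With probability $1-o(1)$, each of these counts whose mean is at least $\sqrt{pC}$ is within a factor $1+o(1)$ of its mean. Call this event $\mathcal G$.

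On $\mathcal G$, every interval of length $3/2$ contains long requests for more than $C$ items. By \eqref{eq:lru} and induction on the level, all long requests in $[-8n,10n]$ miss the first $n$ caches.

\emph{The initial fluctuation.} Let $X(s)$ be the number of requests in $[s-1,s)$, minus $C$. Let $Z_a(s)$ be the number in $[a,a+s)$, minus $Cs$. An item has at most one request in a unit interval, with constant density $1/\mu$. So $Z_a(s)/(1-s/\mu)$ is a martingale for $s\le1$, and Doob's inequality gives
\begin{equation}
P\Bigl\{\sup_{s\le l}|Z_a(s)|\ge z\Bigr\}\le 3Cl/z^2\qquad(l\le1).
\label{eq:doob}
\end{equation}
Each of the following holds with probability $1-O(p^{1/3})-o(1)$, with absolute implied constants.
\begin{itemize}
\item $|X(0)|\ge4p^{1/3}\sqrt C$. This is the central limit theorem for a binomial variable of variance at least $C/3$.
\item $|X(0)+X(1)|\le p^{1/3}\sqrt C$. Indeed, in $[-1,1)$ an item has two requests with probability at most $2p/\mu$, none with probability at most $\omega/\mu$, and one otherwise. So $X(0)+X(1)$ has variance at most $3pC$.
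\item $|X(s)-X(\sigma)|\le p^{1/3}\sqrt C$ for $\sigma\in\{0,1\}$ and $s\in[\sigma,\sigma+p]$. This follows from \eqref{eq:doob} with $l=p$.
\end{itemize}
Together they imply that, for some $\sigma\in\{0,1\}$,
\begin{equation}
X\le-2p^{1/3}\sqrt C\le-2C\delta_1\quad\text{on }[\sigma,\sigma+p].
\label{eq:seed}
\end{equation}
Next, $X(s)$ is a signed sum of three values of processes $Z_a$ with integer $a$. For $j<n$ we have $\beta C\delta_j=\beta^j\sqrt{pC}$. So by \eqref{eq:doob},
\begin{equation}
X\le\beta C\delta_j\quad\text{on }[0,j+2],\text{ for all }j<n,
\label{eq:noise}
\end{equation}
except with probability at most $\sum_{j\ge1}27(j+3)/(p\beta^{2j})=O(1/(p\beta^2))$. From now on assume $\mathcal G$, \eqref{eq:seed} and \eqref{eq:noise}.

\emph{Amplification.} We claim that, for $j\le n$,
\begin{equation}
D_j(s,1+\delta_j)\le C\quad\text{for all }s\in I_j=[\sigma+(j-1)p,\ \sigma+p+(j-1)(1-p)].
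\label{eq:amp}
\end{equation}
An interval of length $\delta_j$ contains at most $2C\delta_j$ requests, so \eqref{eq:seed} gives the case $j=1$. Suppose the claim holds for $j$. An isolated request in $I_j$ with gap at most $1+\delta_j$ has a long predecessor, which reached cache $j$. By \eqref{eq:lru}, the request does not get past cache $j$. For $s\in I_{j+1}$, the interval $[s-1,s)$ overlaps $I_j$ in length at least $p$. It therefore contains at least $p^2C\delta_j/(2\omega)=3\beta C\delta_j$ such requests. Hence
\[
D_{j+1}(s,1+\delta_{j+1})\le C+X(s)+2C\delta_{j+1}-3\beta C\delta_j\le C ,
\]
which proves \eqref{eq:amp}.

\emph{The last cache.} Since $\delta_n=\omega$, no isolated request in $I_n$ reaches cache $k$. For large $C$, the interval $I_n$ contains $[n/2-3,n/2+1]$. The expected number of requests that are not isolated, in an interval of length $2+\omega$, is
\[
(2+\omega)\bigl(1-p(1-p)\bigr)C\le(2-3p/2)C .
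\]
Thus $D_k(v,2+\omega)\le C'$ for $v\in[n/2,n/2+1]$. In this unit interval, every long request with a long predecessor hits in cache $k$. The other requests have rate at most $2pC$. If one of our assumptions fails, the interval still holds at most $N\le2C$ requests. By stationarity the argument applies to every sufficiently late unit interval, so
\[
1-H\le2p+O(p^{1/3})+O(1/(p\beta^2))+o(1).
\]
It remains to take $p$ small, then $\beta$ large with $\ln\beta\ge1/\eps$, and then $C$ large.
\end{IEEEproof}

\subsection{Failure for every unstable distribution}

\begin{theorem}\label{th:unstable}
Let $F$ be unstable. There are constants $c,A>0$ such that the following holds for every large $N$. There is a cascade of at most $A\ln N$ caches with sizes in $[cN,N+12]$, fed by $N$ ordinary items of rate one and twelve extra items of rate at most $A$, for which
\[
\hat H\le1-c\qquad\text{and}\qquad|H-\hat H|\ge c .
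\]
\end{theorem}

\begin{IEEEproof}
We build two inputs with nearly equal values of $H$ and clearly different values of $\hat H$. For ordinary items we omit the index $x$, and write $h_j=F_j(t_j)$.

The function $u=K(t)/t$ is at most $U([0,1])\sup f$ for $t\le1$, and at most $K^*$ afterwards. Let $B=\sup u$, so that $f_j\le B$ by \eqref{eq:dom}. Choose $\gamma>0$ and $J=[s,s+4\eta]$ with $K\ge1+3\gamma$ on $J$. Shrink $\eta$ until
\begin{equation}
4\eta<s,\qquad 8B\eta\le1,\qquad (1-4B\eta)\Bigl(s+\frac1{4B}\Bigr)>s+3\eta .
\label{eq:eta}
\end{equation}
Then choose $\theta>0$ with $B\theta\le1/2$ and $2sB^2\theta\le\gamma$.

The extra items have gap distribution $G_\alpha=(1-\alpha)G_0+\alpha G_1$, with $\alpha\in[0,1]$. Here $G_0$ is uniform on $[2s,4s]$, and $G_1$ is uniform on $[s+\eta,s+2\eta]\cup[5s-2\eta,5s-\eta]$. Every $G_\alpha$ has mean $3s$, so the twelve items have total rate $4/s$.

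\emph{Reaching the unstable interval.} Fix $n$ so large that the points $s_i=i(s+\eta/2)/n$ are at most $\theta/2$ apart. For $i\le n$ put $C_i=\lfloor M_i(s_i)\rfloor$. Inductively, $F_i(s_i)\le B\theta\le1/2$, the slope of $M_i$ on $[0,s_i]$ is at least $2^{-n}N$, and $t_i=s_i-O(1/N)$. The extra items have no gaps below $s+\eta$, so none of this depends on $\alpha$. We obtain $s<t_n<s+\eta$ and $r_{n+1}\ge2^{-n}$.

Let $t\in(t_n,s+4\eta]$. Since $t<2t_n$, we have $f_{n+1}(t)=u_{n+1}(t)$. The function $g_i^{*l}$ is at most $B(B\theta)^{l-1}$ and vanishes outside $(lt_{i-1},lt_i]$. For fixed $l$ these intervals are disjoint, and for $l=1$ they do not contain $t$. Lemma~\ref{le:harm} gives
\[
f_{n+1}(t)\ge u(t)-\sum_{l\ge2}B(B\theta)^{l-1}/l\ge u(t)-B^2\theta .
\]
By \eqref{eq:rec}, $f_{j+1}\ge f_j$ beyond $t_j$. Consequently, for $j>n$, as long as $t_n\le\dots\le t_{j-1}$ lie in $J$,
\begin{equation}
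tf_j(t)\ge1+2\gamma\ \text{ on }(t_{j-1},s+4\eta],\qquad r_j\ge(1-4B\eta)r_{n+1}.
\label{eq:edge}
\end{equation}
Put $\varphi_j(t)=tM_j'(t)$ and $\Theta_j=t_jR_{j+1}$. Then $\varphi_j(t_{j-1})=\Theta_{j-1}$ and $\varphi_j(t_j)=\Theta_j$. Since $R_j=Nr_j+O(1)$, for large $N$ we get
\begin{equation}
\varphi_j'(t)\le R_j-Nr_j\,tf_j(t)\le-\gamma R_j\quad\text{on }(t_{j-1},s+4\eta].
\label{eq:phi}
\end{equation}

\emph{Tuning.} Put $C_{n+1}=\lfloor M_{n+1}(s+5\eta/2)\rfloor$, evaluated at $\alpha=0$. Raising $\alpha$ lowers $M_{n+1}$ on $J$, by at most $12$. So $t_{n+1}$ is continuous and nondecreasing in $\alpha$, and it stays in $(s+2\eta,s+3\eta)$. On that interval
\[
\varphi_{n+1}(t)=t\Bigl[Nr_{n+1}\bigl(1-F_{n+1}(t)\bigr)+\frac4s\Bigl(1-\frac\alpha2\Bigr)\Bigr].
\]
This decreases in $t$ by \eqref{eq:phi}, and its derivative in $\alpha$ is at most $-2$. Hence $\Theta_{n+1}$ is continuous in $\alpha$, and falls by at least $2d$ when $\alpha$ grows by $d$. It therefore equals an integer $C^*$ at some $\alpha_0\le1/2$. All further caches get size $C^*$. Our two inputs are $\alpha_0$ and $\alpha_1=\alpha_0+1/N$.

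\emph{The two predictions.} At $\alpha_0$ we have $M_{n+2}(t_{n+1})=\Theta_{n+1}=C^*$. All further characteristic times equal $t_{n+1}$, and there are no further hits.

At $\alpha_1$, put $e_j=C^*-\Theta_j$, so that $e_{n+1}\ge2/N$. From $M_{j+1}(t)\le R_{j+1}t$ we get $t_{j+1}-t_j\ge e_j/R_{j+1}$. If $t_{j+1}\in J$, then \eqref{eq:phi} gives
\[
e_{j+1}\ge e_j+\gamma R_{j+1}(t_{j+1}-t_j)\ge(1+\gamma)e_j .
\]
But $e_j\le C^*\le C_{n+1}\le N+12$. So there is a first level $k=O(\ln N)$ with $t_k>s+4\eta$, and we end the cascade there. By \eqref{eq:edge}, $h_{n+2}+\dots+h_k\ge\eta/(2s)$. Also, $r_{n+2}$ is no larger at $\alpha_1$ than at $\alpha_0$. Therefore
\[
1-\hat H(\alpha_1)\le e^{-\eta/(2s)}\bigl(1-\hat H(\alpha_0)\bigr),\qquad 1-\hat H(\alpha_0)\ge2^{-n-1},
\]
and the predictions differ by at least a positive constant.

The predicted miss probability is bounded below at $\alpha_1$ too. Since $f_k\le B$, \eqref{eq:eta} and \eqref{eq:edge} give, for large $N$,
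\[
M_k\Bigl(t_{k-1}+\frac1{2B}\Bigr)\ge Nr_k\Bigl(s+\frac1{4B}\Bigr)>(s+3\eta)R_{n+1}\ge C^* .
\]
So $h_k\le1/2$ and $r_{k+1}\ge2^{-n-2}$. All the cache sizes are $\Theta(N)$ by construction.

\emph{The two real cascades.} The distributions $G_{\alpha_0}$ and $G_{\alpha_1}$ are within total variation distance $1/N$. They have equal means, so the same holds for the times of the first request. An extra item has $O(W)$ requests in $[0,W]$, where we take $W=\sqrt N$. We can thus couple the two inputs to agree on $[0,W]$, outside an event of probability $O(W/N)$ that is independent of the ordinary items. By Lemma~\ref{le:forget},
\[
|H(\alpha_0)-H(\alpha_1)|=O(W/N+k/W)=o(1).
\]
The model therefore has a constant error on at least one of the two inputs.
\end{IEEEproof}

\subsection{Upper bounds on the error}

\begin{theorem}\label{th:upper}
Let $F$ be regular, $b\ge1$ and $\eps>0$. There is a constant $A=A(F,b,\eps)$ with the following property. Consider any $k$ caches with sizes in $[C,bC]$, where $C\ge2$. Let them be fed by ordinary items with arbitrary rates and by at most $b$ extra items, and suppose that $\hat H\le1-\eps$. Then, for every ordinary item $x$:
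\begin{enumerate}
\item[(a)] $|H_x-\hat H_x|\le A^k\sqrt{\ln C/C}$;
\item[(b)] if $F$ is stable, $|H_x-\hat H_x|\le A\sqrt{\ln(kC)/C}$.
\end{enumerate}
\end{theorem}

The cascades of Theorems~\ref{th:example} and~\ref{th:unstable} satisfy the hypotheses of (a), so their depth is optimal up to a factor depending on $F$. Within this class of cascades, with $b$ large and $\eps$ small, a small constant error first appears at depth $\Theta(\log C)$ if $F$ is unstable. It needs depth $e^{\Omega(C)}$ if $F$ is stable.

We prepare the proof as follows. Implied constants depend only on $F,b,\eps$. Put $\zeta=\sqrt{\ln(kC)/C}$. We may assume that $\zeta$ is small, and hence $C$ large, since otherwise both bounds are trivial. From now on $M_j$ and $R_j$ are sums over ordinary items only, so $C_j-b\le M_j(t_j)\le C_j$. Choose the time unit so that $t_1=1$. Concavity gives $t_jR_{j+1}\le M_j(t_j)\le t_jR_j$, and by hypothesis $R_j\ge\eps R_1$ for $j\le k+1$. Hence
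\begin{equation}
\eps C/2\le R_j\le bC/\eps,\qquad 1\le\tau_1\le\dots\le\tau_k\le2b/\eps .
\label{eq:scale}
\end{equation}
Put $L=2b/\eps+1$ and $\Delta_j=\tau_j-\tau_{j-1}$.

Take tolerances $0<\delta_1\le\dots\le\delta_k\le1/2$, to be chosen later, and write $\tau_j^\pm=\tau_j\pm\delta_j$. For an ordinary item, let $Q_j$ be the set of its requests that reach the real cache $j$. We say that cache $j$ \emph{behaves} at time $v$ if both of the following hold for any request $v\in Q_j$ of an ordinary item:
\begin{itemize}
\item it is a hit if $Q_j$ meets $[v-\tau_j^-,v)$;
\item it is a miss if $Q_j$ does not meet $[v-\tau_j^+,v)$.
\end{itemize}

The next lemma, proved in the Appendix, is the main estimate. Its leading term has constant exactly one. In its remainder, each level is weighted by the increase of the characteristic time, so the number of levels does not appear.

\begin{lemma}\label{le:item}
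For each ordinary item $x$ and $1\le j\le k$ there are stationary sets $E_j^+,E_j^-\subset P_1$, determined by the requests for $x$ alone, each with rate at most
\begin{equation}
r_{x,j+1}\,\delta_j\sup_{[\tau_j^-,\tau_j^+]}u_x+O(\lambda_xS_j),\qquad S_j=\delta_j^2+\sum_{i\le j}\delta_i\Delta_i ,
\label{eq:item}
\end{equation}
and with the following property. Let $v\ge(j+1)L$, and let caches $1,\dots,j$ behave throughout $[v-jL,v]$. Then $v\in Q_{j+1}\setminus P_{j+1}$ implies $v\in E_j^+$, and $v\in P_{j+1}\setminus Q_{j+1}$ implies $v\in E_j^-$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Let $\rho_j$ be the sum of \eqref{eq:item} over the ordinary items. Put $\rho_0=\delta_0=0$ and $E_0^\pm=\emptyset$. By \eqref{eq:dom},
\begin{equation}
\rho_j\le\kappa R_{j+1}\delta_j/\tau_j^-+O(CS_j)
\label{eq:rho}
\end{equation}
with $\kappa=K^*$.

If $F$ is stable, \eqref{eq:rho} holds with some $\kappa<1$. Indeed, $r_{x,j+1}\le1$ because all gaps of $P_{j+1}$ exceed one. At most $\eps R_1/2$ items have $\lambda_x>2/\eps$, so they carry at most half of $R_{j+1}$. For these items we use $K\le1$. For the others we use $\kappa_0=\sup_{t\le2L/\eps}K(t)<1$. Thus $\kappa=(1+\kappa_0)/2$ works.

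\emph{The induction step.} Fix an ordinary item $x$, and a window of length $(k+2)^2L$ beginning after time $(k+1)L$. For each $j\le k$, apply Lemma~\ref{le:conc} to the sets $P_j\cup E_{j-1}^+$, and to the sets $P_j\setminus E_{j-1}^-$, of the ordinary items other than $x$. We obtain an event $\mathcal G$, independent of the requests for $x$, with probability at least $1-1/C$. On $\mathcal G$, all the counts over intervals of length at most $L$ are within $O(C\zeta)$ of their means. Item $x$ and the extra items change a count or a mean by at most $b+1$.

Assume $\mathcal G$. Suppose that $[v-jL,v]$ lies in the window and that caches $1,\dots,j-1$ behave throughout it. By Lemma~\ref{le:item},
\begin{align*}
D_j(v,\tau_j^+)&\ge M_j(\tau_j^+)-\tau_j^+\rho_{j-1}-O(C\zeta),\\
D_j(v,\tau_j^-)&\le M_j(\tau_j^-)+\tau_j^+\rho_{j-1}+O(C\zeta).
\end{align*}
We have $M_j'(\tau_j)=R_{j+1}$, and \eqref{eq:dom} gives $|M_j''|\le K^*R_j$ on $[1,\infty)$. So
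\[
M_j(\tau_j^+)\ge C_j-b+R_{j+1}\delta_j-O(C\delta_j^2).
\]
If $t_j=\tau_j$, concavity also gives $M_j(\tau_j^-)\le C_j-R_{j+1}\delta_j$. If $t_j<\tau_j$, then $\tau_j^-\le\tau_{j-1}^-$. In that case the first condition for behaving is vacuous, since any request it concerns has already hit in cache $j-1$. By \eqref{eq:lru}, cache $j$ therefore behaves at $v$ provided that
\begin{equation}
R_{j+1}\delta_j>\tau_j^+\rho_{j-1}+A_1C(\zeta+\delta_j^2)
\label{eq:need}
\end{equation}
for a suitable constant $A_1$.

For $j\ge2$, \eqref{eq:dom} gives $R_j-R_{j+1}\le K^*R_j\Delta_j$, whence $R_j/R_{j+1}\le1+K^*\Delta_j/\eps$. Also, $\tau_j^+/\tau_{j-1}^-\le(1+\Delta_j)(1+4\delta_j)$. In view of \eqref{eq:scale} and \eqref{eq:rho}, there is a constant $A_2$ such that \eqref{eq:need} follows from
\begin{equation}
\delta_j>\kappa e^{A_2\Delta_j}\delta_{j-1}+A_2\Bigl(\zeta+\delta_j^2+\sum_{i<j}\delta_i\Delta_i\Bigr).
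\label{eq:closed}
\end{equation}

\emph{Choice of the tolerances.} Let $\Lambda$ be a large constant. For (a), take $\delta_j=\Lambda^j\zeta$. Since $\sum_i\Delta_i\le L$, inequality \eqref{eq:closed} holds as long as $\delta_k$ is below a small constant. Otherwise (a) is trivial.

For (b), take
\[
\delta_j=\zeta\,e^{\Lambda(\tau_j+\tau_{j-1})}.
\]
For $\Lambda\ge A_2$ we have $e^{A_2\Delta_j}\delta_{j-1}\le\delta_j$ and $\zeta\le e^{-\Lambda}\delta_j$. Moreover,
\[
\sum_{i<j}\delta_i\Delta_i\le\zeta e^{\Lambda\tau_{j-1}}\int_0^{\tau_{j-1}}e^{\Lambda t}\,\mathrm dt\le\delta_j/\Lambda .
\]
The right side of \eqref{eq:closed} is thus at most $\delta_j\bigl[\kappa+A_2(e^{-\Lambda}+\delta_j+1/\Lambda)\bigr]$. Since $\kappa<1$ and $\delta_k\le e^{2\Lambda L}\zeta$, this is less than $\delta_j$ when $\Lambda$ is large and $\zeta$ is small.

\emph{Conclusion.} On $\mathcal G$, induction on $j$ shows that cache $j$ behaves throughout the window, except possibly during its first $j(j+1)L/2$ time units. By Lemma~\ref{le:item}, in the last unit of the window the sets $P_{k+1}$ and $Q_{k+1}$ of item $x$ differ only within $E_k^+\cup E_k^-$. This set has rate $O(\lambda_x\delta_k)$. By independence, the failure of $\mathcal G$ adds at most $\lambda_x/C$ expected requests. So $|H_x-\hat H_x|=O(\delta_k)$. This gives (b), and also (a) after enlarging $A$ to absorb $\ln k$.
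\end{IEEEproof}

\section{Results for Common Distributions}

We now classify some standard inputs. As facts of renewal theory these computations are not claimed to be new. By \eqref{eq:KU}, the Laplace transform of $1-K$ is minus the logarithmic derivative of $(1-\tilde f(s))/s$. This is why $K\le1$ is equivalent to infinite divisibility of the stationary waiting time; see \cite{Har95}.

\emph{Poisson and hyper-exponential traffic.} For Poisson traffic, $K(t)=1-e^{-t}$. More generally, $K\le F$ whenever $f$ is bounded and the hazard rate is nonincreasing (see the Appendix). All these distributions are stable. Theorem~\ref{th:upper}(b) thus covers two of the three families simulated in \cite{Bia13}.

\emph{Erlang traffic.} Consider $n$ phases, each of unit rate; the time scale does not affect stability. With $\xi=e^{2\pi\mathrm i/n}$,
\[
K(t)=ne^{-t}\sum_{m\ge1}\frac{t^{nm}}{(nm)!}=1+e^{-t}\Bigl(\sum_{l=1}^{n-1}e^{\xi^lt}-n\Bigr).
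\]
For $n\le4$, no $\xi^l$ in the sum has positive real part, so $K\le1-e^{-t}$. For $n\ge5$, the dominant part of the sum is $2e^{t\cos(2\pi/n)}\cos(t\sin(2\pi/n))$, which is unbounded above. Erlang traffic is therefore stable up to four phases and unstable from five on.

\emph{Peaked densities.} Since $K(t)\ge tf(t)$, a regular distribution is unstable as soon as $tf(t)$ stays above some constant greater than one on an interval, whatever its coefficient of variation. This includes lognormal distributions whose logarithm has standard deviation below $1/\sqrt{2\pi}$. We have not classified the wider lognormal distributions simulated in \cite{Bia13}.

Three remarks delimit the results: i) the lower bounds use tuned cache sizes, so they rule out a uniform guarantee but do not show that typical sizes are bad; ii) the statements are asymptotic, with constants that we have not optimized, and they agree with the good fit for two caches reported in \cite{Bia13}; iii) we leave open the borderline distributions that are neither stable nor unstable, and whether the dependence on $k$ can be removed entirely from Theorem~\ref{th:upper}(b).

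\section*{Appendix}

{\bf\em Proof of Lemma~\ref{le:forget}}. Let $\bar C=\max_jC_j$. Feed the same requests to two copies of the cascade with arbitrary initial states. Divide time into periods, each ending when the first copy has sent $\bar C$ further requests past cache $k$. Suppose that caches $1,\dots,j-1$ agree in the two copies when period $j$ begins. Then cache $j$ receives the same input in both. During the period this input contains at least $C_j$ distinct items, since otherwise each item would miss at most once and there would be fewer than $\bar C$ misses. So cache $j$ agrees in the two copies when the period ends.

By symmetry, neither copy sends more than $k\bar C$ requests past cache $k$ before the copies agree. Hence $|m(W+W')-m(W)-m(W')|\le k\bar C$. The claim follows from Fekete's lemma applied to $m\pm k\bar C$.

{\bf\em Proof of Lemma~\ref{le:conc}}. The variable $Y(I)$ is a sum of independent indicators. By Bernstein's inequality, it deviates from its mean by more than $\sqrt{2zE[Y(I)]}+2z/3$ with probability at most $2e^{-z}$. Take $z$ to be a large multiple of $\ell$, and apply a union bound to the $O((WC)^2)$ intervals with endpoints on a grid of mesh $1/C$. Any other interval lies between two grid intervals, one possibly empty, whose means differ by $O(1)$.

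{\bf\em Proof of Lemma~\ref{le:item}}. Fix $x$ and $j$; all requests below are for $x$. For a distance $0<y\le\tau_j^+$, define
\[
\lo(y)=\min\{i:y\le\tau_i^+\},\qquad \hi(y)=\min\{i\le j:y\le\tau_i^-\},
\]
with $\hi(y)=j+1$ if there is no such $i$. These are the first level that may retain an item for time $y$, and the first that must. Clearly $\lo\le\hi$.

For a request $w$, let $d_P(w)$ be the largest $i\le j+1$ with $w\in P_i$, and define $d_Q(w)$ likewise. At any request $w$ where caches $1,\dots,j$ behave, both $d=d_P$ and $d=d_Q$ obey two rules:
\begin{enumerate}
\item[(R1)] If $w'=w-y$ is a request with $d(w')\ge\hi(y)$, then $d(w)\le\hi(y)$.
\item[(R2)] If $d(w)\le j$, there is a request $w'=w-y$ with $d(w')\ge d(w)\ge\lo(y)$.
\end{enumerate}

\emph{Ambiguous distances.} Call $(y,z)\in(0,\tau_j^+]^2$ \emph{ambiguous} if $\lo(z)<\hi(y)$ and $\hi(z)\ge\lo(y)$. For such a pair put $i=\lo(z)$ and $i'=\lo(y)$, and let $\tau_0^+=0$. If $i'\le i$, then $y\in(\tau_i^-,\tau_i^+]$ and $z\in(\tau_{i-1}^+,\tau_i^+]$. If $i'>i$, then $z\in(\tau_{i'-1}^-,\tau_{i'-1}^+]$ and $y\in(\tau_{i'-1}^+,\tau_{i'}^+]$. So the ambiguous pairs have area at most
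\[
4\sum_{i\le j}\delta_i(\tau_i^+-\tau_{i-1}^+)\le4S_j .
\]

\emph{Chains.} Call a request \emph{spaced} if its preceding gap in $P_1$ exceeds $1/2$. A \emph{chain} is a sequence of requests $w_0>w_1>\dots>w_m$, all spaced except possibly $w_m$, whose distances $y_l=w_{l-1}-w_l\le\tau_j^+$ satisfy one of the following:
\begin{enumerate}
\item[(I)] $m\ge1$, $y_1>\dots>y_m$, and $y_m\in(\tau_1^-,\tau_1^+]$;
\item[(II)] $m\ge2$, $y_1>\dots>y_{m-1}$, and $(y_{m-1},y_m)$ is ambiguous.
\end{enumerate}
Let $E^0$ be the set of points $w_0$ of chains. It depends only on $P_1$.

Let $U_x$ be the renewal measure of $F_x$. Given a request at time $0$, the density of spaced requests at time $y>0$ is
\[
\int_{[0,y-1/2)}f_x(y-z)\,U_x(\mathrm dz)\le2K(\lambda_xy)\le2K^*,
\]
by \eqref{eq:KU}. Count chains forward in time from $w_m$. By the renewal property the successive densities multiply. Decreasing $l$-tuples in $(0,L]$ have volume $L^l/l!$. So the rate of $E^0$ is at most
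\[
\lambda_xe^{2K^*L}\bigl(2K^*\cdot2\delta_1+(2K^*)^2\cdot4S_j\bigr)=O(\lambda_xS_j),
\]
where we used $\delta_1=\delta_1\Delta_1\le S_j$.

\emph{Doubtful pairs lead to chains.} Call a pair of requests $(w_0,w_1)$, at distance $y=w_0-w_1\in(0,\tau_j^+]$, \emph{doubtful} if
\[
\max\bigl(d_P(w_1),d_Q(w_1)\bigr)\ge\lo(y)\quad\text{and}\quad\min\bigl(d_P(w_1),d_Q(w_1)\bigr)<\hi(y).
\]
Let $v$ be as in the lemma. We claim that if $v$ is spaced and some pair $(v,w)$ is doubtful, then $v\in E^0$.

Put $y=v-w$. If $\lo(y)=1$, then $\hi(y)>1$ gives $y\in(\tau_1^-,\tau_1^+]$, and we have a chain of type (I). Otherwise $w$ reaches level $2$ in one of the two systems, so it is spaced, since $\tau_1^-\ge1/2$. Name the two functions $d,d'$ so that $d(w)\le d'(w)$. As $d(w)<\hi(y)\le j+1$, rule (R2) gives a request $w'=w-z$ with $d(w')\ge d(w)\ge\lo(z)$. In particular $\lo(z)<\hi(y)$.

If $(y,z)$ is ambiguous, we have a chain of type (II). If not, then $\hi(z)<\lo(y)\le d'(w)$, and (R1) forces $d'(w')<\hi(z)$. So $(w,w')$ is doubtful, with $\lo(z)<\lo(y)$ and hence $z<y$. We repeat the argument with this pair. Since $\lo$ decreases, a chain from $v$ is completed after at most $j$ doubtful pairs. The rules are therefore used only inside $[v-jL,v]$, and the claim follows.

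\emph{The leading term.} Suppose that $v$ lies in exactly one of $P_{j+1}$ and $Q_{j+1}$, and that $v\notin E^0$. Then $v$ is spaced, so no pair $(v,w)$ is doubtful.

Let first $v\in P_{j+1}\setminus Q_{j+1}$. By (R2), some $w=v-y$ has $d_Q(w)\ge\lo(y)$. The pair is not doubtful, so $d_P(w)\ge\hi(y)$. By (R1), $\hi(y)\ge d_P(v)=j+1$. Thus $w\in P_{j+1}$, and the gap of $P_{j+1}$ ending at $v$ lies in $(\tau_j,\tau_j^+]$. By \eqref{eq:dom}, points with this property have rate at most $r_{x,j+1}\int_{\tau_j}^{\tau_j^+}u_x$. Together with $E^0$ they form $E_j^-$.

Let now $v\in Q_{j+1}\setminus P_{j+1}$. Put $i=d_P(v)$, and let $w=v-y$ be the predecessor of $v$ in $P_i$. Then $y\in(\tau_{i-1},\tau_i]$ and $d_P(w)\ge i\ge\lo(y)$. The pair is not doubtful, so both $d_P(w)$ and $d_Q(w)$ are at least $\hi(y)$. By (R1), $\hi(y)\ge d_Q(v)=j+1$. Thus $v$ is the successor in $P_i$ of a point $w\in P_{j+1}$, at a distance in $(\tau_{i-1},\tau_i]\cap(\tau_j^-,\tau_j]$.

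The event $w\in P_{j+1}$ depends only on requests up to time $w$. Given this event, the next gap of $P_i$ therefore has density $f_{x,i}\le u_x$. The ranges for different $i$ are disjoint, so such points $v$ have rate at most $r_{x,j+1}\int_{\tau_j^-}^{\tau_j}u_x$. Together with $E^0$ they form $E_j^+$. This proves the lemma.

{\bf\em Derivation of $K\le F$ for nonincreasing hazard rates}. Let $a(t)$ be the mean age at time $t$ of a renewal process with a request at time $0$. Then $a(t)=\int_{[0,t]}(t-z)(1-F(t-z))\,U(\mathrm dz)$. Since $\int_{[0,t]}(1-F(t-z))\,U(\mathrm dz)=1$, equation \eqref{eq:KU} gives $a'=1-K$.

Run two such processes, started at times $-d$ and $0$. The one with the larger age has the smaller hazard rate, so we can couple them from time $0$ so that the second renews whenever the first does. The first then always has at least the age of the second. With probability $1-F(t+d)$ it has not renewed by time $t$, and its age is then larger by at least $d$. Hence $a(t+d)-a(t)\ge d\,(1-F(t+d))$, which gives $K\le F$. Finally, the hazard rate is at most $\sup f$, so $F(t)<1$ for every $t$ and $F$ is stable.

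\end{document}
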